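# Typical Stability and the Limits of Gentle Measurement

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum measurement is $\alpha$-gentle if it can be carried out while moving the state by at most $\alpha$. Over $k$ such measurements the errors add up to $O(\alpha k)$. Aaronson and Rothblum (STOC 2019) asked whether gentleness obeys an *advanced composition* theorem, which would improve this to $O(\alpha\sqrt k)$. We show that it does not, however the measurements are implemented. We construct a two-outcome measurement that is $\alpha$-gentle on all product states, but for which every procedure that returns $k$ outcomes together with the state has error $\Omega(\min\{1,\alpha k\})$.

We then identify the property that does give the square-root rate. It is a quantum form of the *typical stability* of Bassily and Freund, and it involves neither privacy nor product structure. Any $k$ adaptively chosen $\eta$-typically stable measurements can be answered from one copy of the state with error $2\eta\sqrt k$, provided that each is performed twice and the first outcome is hidden. Without the hidden measurement, the damage can grow linearly. Conversely, for a bounded number of outcomes, square-root composition implies typical stability up to a logarithmic factor.

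As an application, one copy of an arbitrary entangled state suffices to estimate $k$ adaptively chosen, noncommuting observables of variance at most $\sigma^2$ with the optimal error $O(\sigma\sqrt k)$.

## 1 Introduction

Aaronson and Rothblum [AR19] found a close connection between gentle measurement and differential privacy. Since privacy degrades only as $\sqrt k$ under $k$-fold composition [DRV10], they asked whether the same is true of damage [AR19, Section 8, Problem 8]:

> "if we perform $\alpha$-gentle measurements $k$ times in sequence, then can we say that with high probability over the measurement outcomes, our states have been damaged by only $O(\alpha\sqrt k)$ in trace distance, rather than $O(\alpha k)$?"

They posed the question for gentleness in general and, failing that, for the measurements that come from private algorithms. Our subject is the general question.

One can make damage accumulate by appending a small fixed rotation to every measurement, but this only exhibits a poor implementation. A measurement counts as gentle if *some* implementation of it is gentle. The substantive question is therefore whether some implementation composes well.

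**Gentleness Does Not Suffice.** We answer this question in the negative (Theorem 4.1). We give a measurement that is $\alpha$-gentle on every product state and for every outcome. Under any implementation, $O(1/\alpha)$ repetitions of it cause damage $\Omega(1/\sqrt{\log(1/\alpha)})$, where advanced composition would predict $O(\sqrt\alpha)$. It does not help to know $k$ in advance, to produce all $k$ outcomes jointly, or to get their distribution only approximately right. The optimal error of such a simulation is $\Theta(\min\{1,\alpha k\})$.

**Typically Stable Measurements.** To find what gentleness lacks, we use an idea of Bassily and Freund [BF16]. They call an algorithm *typically stable* if its output on a random dataset is close to that of an oracle that sees only the data distribution. Their notion needs neither independent samples nor bounded sensitivity. They prove that it composes by comparing the real interaction with an interaction with the oracle, in which the data is never conditioned on.

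We let the oracle see a description of the quantum state, so that in the ideal interaction the state is never touched. The resulting notion implies gentleness in mean square (Section 3) and makes sense for arbitrary entangled states.

**Adaptive Composition.** Typically stable measurements compose at the rate $\sqrt k$, even when they are chosen adaptively (Theorem 5.1). The mechanism has a feature with no classical counterpart: it measures twice and reports only the second outcome. If it measures once, an analyst can use the outcomes to steer the state at linear speed (Theorem 5.4).

We also prove a converse (Theorem 5.5). If the statistics of an $m$-outcome measurement can be reproduced $k$ times with error $\alpha\sqrt k$ in purified distance for every $k$, then they form the oracle of an $O(\alpha\sqrt m\log(1/\alpha))$-typically stable measurement. For bounded $m$, this characterizes advanced composition up to a logarithmic factor.

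**Applications to Concentrated Observables.** As in [BF16], stability can be obtained by adding noise on the scale of a query's fluctuations. From one copy of any state, we estimate $k$ adaptively chosen observables of variance at most $\sigma^2$ to within $\tau$, except with probability $\pi^2k\sigma^2/\tau^2$ (Theorem 6.2). This is $\pi^2$ times what Chebyshev's inequality and a union bound give for $k$ fresh copies. Adding up the damage would require $\tau$ of order $\sigma k$.

**Other Related Work.** To our knowledge, the linear bound (see [AR19, Section 2.6]) was the best known for general gentle measurements, and no lower bound valid for all implementations was known.

The quantum union bound [Sen12, Gao15, OV22] gives a square-root rate when every measurement has one almost certain outcome. There is then a single likely transcript, so adaptivity plays no role. Our proof of Theorem 5.1 follows the telescoping and Cauchy–Schwarz argument of Sen and of O'Donnell and Venkateswaran. The oracle and the hidden measurement are what extend it to random outcomes and adaptive choices. When all operators commute, the theorem reduces to a known subadditivity property of Hellinger distance [Jay09, FHQR24].

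Work on shadow tomography [BO21, Sin25, COPW26] controls the accumulated damage of specific noisy averages over independent copies. In that setting, Chen, O'Donnell, Pelecanos and Wright [COPW26] use the product structure to obtain smaller error than Theorem 6.2, which is optimal for general states. Measurements that are gentle on each register are studied in [BJS25], and composition of quantum privacy in [AN26]. Classically, typical stability for independent samples is the perfect generalization of [CLN+16], and limits on answering concentrated queries appear in [RCS25].

**Notation.** Hilbert spaces are finite-dimensional and outcome sets are finite. We write $\psi$ for a purification of a state $\rho$, and also for its density matrix. Operators on the system act trivially on the purifying reference. The trace distance $\|\rho-\omega\|_{\rm tr}$ is half the trace norm. The fidelity is $F(\rho,\omega)=\|\sqrt\rho\sqrt\omega\|_1$, and the purified distance is $\Delta=\sqrt{1-F^2}$.

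We use the following standard facts [Tom16]. Fidelity is multiplicative under tensor products. The distance $\Delta$ is a metric, does not increase under channels, and is at least the trace distance, with equality for pure states. If a test accepts $\rho$ and $\omega$ with probabilities $a$ and $b$, then

$$|\sqrt a-\sqrt b|\le\Delta(\rho,\omega).\tag{1}$$

Indeed, writing $\sqrt a=\sin x$ and $\sqrt b=\sin x'$ with $x,x'\in[0,\pi/2]$, the outputs of the test are at purified distance $\sin|x-x'|\ge|\sin x-\sin x'|$.

## 2 Definitions

### 2.1 Gentleness and Composition

A *measurement* $M=(E_y)$ is a family of positive semidefinite operators that sum to $I$. Its outcome distribution on $\rho$ is $p_\rho(y)=\operatorname{tr}\rho E_y$. An *implementation* of $M$ is a quantum instrument with these outcome probabilities on every state. The *square-root implementation* has Kraus operators $\sqrt{E_y}$.

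**Definition 2.1 (Gentleness [AR19]).** An implementation is $\alpha$-gentle on a family $\mathcal P$ of states if, for every $\rho\in\mathcal P$ and every possible outcome, the post-measurement state is within trace distance $\alpha$ of $\rho$. A measurement is $\alpha$-gentle if it has such an implementation.

The next definition allows any way of producing $k$ outcomes.

**Definition 2.2 ($k$-fold Simulation).** Let $q_\rho$ be a distribution for each $\rho\in\mathcal P$. A $k$-fold simulator for $q$ is a channel that receives the system and returns it together with $k$ outcomes. It has error $\delta$ if, for every $\rho\in\mathcal P$, its output on $\psi$ is within distance $\delta$ of $q_\rho^{\otimes k}\otimes\psi$.

We will say in each case whether the distance is trace distance or purified distance. If $M$ is $\alpha$-gentle on a family of pure states, then by the triangle inequality, repeating it gives a $k$-fold simulator for $p$ with trace-distance error $\alpha k$.

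### 2.2 Typical Stability

For a measurement $M$, a state $\rho$ and a distribution $q$ on the outcomes, let

$$\eta(M,\rho,q)^2=\sum_y\operatorname{tr}\rho\left(\sqrt{E_y}-\sqrt{q(y)}\,I\right)^2 .$$

**Definition 2.3 (Typical Stability).** A measurement $M$ is $\eta$-typically stable with respect to $\mathcal P$ if there is a map $\rho\mapsto q_\rho$, called the *oracle*, such that $\eta(M,\rho,q_\rho)\le\eta$ for all $\rho\in\mathcal P$.

If $\rho$ and the $E_y$ are diagonal, then $\rho$ is a distribution over datasets and $M$ is a randomized algorithm. In that case $\eta(M,\rho,q)^2$ is the expected squared Hellinger distance between the algorithm's output and the oracle's. Thus Definition 2.3 is a one-parameter version of the definition in [BF16].

## 3 Basic Properties of Typically Stable Measurements

We first show that typical stability amounts to mean-square gentleness of the square-root implementation. For Hermitian $R$, write $\operatorname{Var}_\rho R=\operatorname{tr}\rho R^2-(\operatorname{tr}\rho R)^2$.

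**Lemma 3.1 (Stability and Damage).** Let $\nu=\sum_y\operatorname{Var}_\rho\sqrt{E_y}$. Under the square-root implementation, the expected squared trace distance between $\psi$ and its post-measurement state equals $\nu$. Moreover, $\nu\le\eta(M,\rho,q)^2$ for every $q$, and $\eta(M,\rho,p_\rho)^2\le2\nu$.

*Proof.* Let $p_y=p_\rho(y)$ and $r_y=\operatorname{tr}\rho\sqrt{E_y}\in[0,\sqrt{p_y}]$. Given outcome $y$, the squared distance is $1-r_y^2/p_y$. Its expectation is $\sum_y(p_y-r_y^2)=\nu$. The first inequality holds because the mean minimizes the mean squared deviation. For the second,

$$\eta(M,\rho,p_\rho)^2=\sum_y2\sqrt{p_y}\,(\sqrt{p_y}-r_y)\le2\sum_y(p_y-r_y^2).\qquad\square$$

For product states, which are the setting of [AR19], it is enough to check pure states.

**Lemma 3.2 (Product States).** If the square-root implementation of $M$ is $\alpha$-gentle on pure product states, then $M$ is $\sqrt{10}\,\alpha$-typically stable with respect to all product states, with oracle $p_\rho$.

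*Proof.* Diagonalize each factor, so that $\rho=\bigotimes_i\sum_a\lambda_{ia}|a\rangle\langle a|$. Then $\rho$ is the average of the pure product states

$$\chi_\theta=\bigotimes_i\sum_a\sqrt{\lambda_{ia}}\,e^{\mathrm i\theta_{ia}}|a\rangle$$

over independent uniform phases. For Hermitian $R$, let $r(\theta)=\langle\chi_\theta,R\chi_\theta\rangle$. Then $\operatorname{Var}_\rho R=\mathbb E\operatorname{Var}_{\chi_\theta}R+\operatorname{Var}r$.

Let $P_{ia}$ project register $i$ onto $|a\rangle$. We have

$$\partial r/\partial\theta_{ia}=2\operatorname{Re}\big\langle(R-r)\chi_\theta,\ \mathrm i(P_{ia}-\lambda_{ia})\chi_\theta\big\rangle .$$

The Gram matrix of the vectors $(P_{ia}-\lambda_{ia})\chi_\theta$ is block diagonal, with blocks $\operatorname{diag}(\lambda_i)-\lambda_i\lambda_i^{T}\le I$. Hence $\|\nabla r\|^2\le4\operatorname{Var}_{\chi_\theta}R$.

The Poincaré inequality on the torus, $\operatorname{Var}r\le\mathbb E\|\nabla r\|^2$, now gives $\operatorname{Var}_\rho R\le5\,\mathbb E\operatorname{Var}_{\chi_\theta}R$. Sum over $R=\sqrt{E_y}$ and apply Lemma 3.1. $\square$

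## 4 Composition of Gentle Measurements

We now show that gentleness under some other implementation is a much weaker property. The following theorem answers the question of Aaronson and Rothblum.

**Theorem 4.1 (No Advanced Composition for Gentleness).** Let $d\ge72^2$, and put $\alpha=12/d$, $L=\lceil2\log_2d\rceil$ and $k_0=1152\,d$. There is a two-outcome measurement $M$ on $2d$ registers of dimension $d+1$ that is $\alpha$-gentle on all product states and has the following properties.

1. Suppose that $M$ is performed $k_0$ times, using arbitrary implementations that may depend on earlier outcomes. Let $\rho_t$ be the state given the first $t$ outcomes. Then for some pure product input $\rho$, with probability at least $1/32$,
$$\frac1{k_0}\sum_{t=0}^{k_0-1}\|\rho_t-\rho\|_{\rm tr}\ge\frac1{24\sqrt L}.$$
2. For every $k\ge1$, every $k$-fold simulator for the outcome distribution of $M$ on pure product states has trace-distance error at least
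$$\frac1{32\lceil k_0/k\rceil}=\Omega(\min\{1,\alpha k\}).$$

Note that $\alpha\sqrt{k_0}=O(d^{-1/2})$, and that part 2 matches the upper bound of Section 2.1. The dimension of the registers grows with $1/\alpha$, as the definitions of [AR19] permit. We do not know whether this growth is needed.

The construction combines two familiar ideas. A weak beam splitter hardly disturbs a coherent state of light, because that state is an eigenvector of the annihilation operator. A maximally entangled vector has small overlap with every product state, a phenomenon related to quantum data hiding [DLT02].

We build an annihilation operator whose quanta are maximally entangled pairs. *Every* product state is then an approximate eigenvector, so the eigenvalue can be probed very gently. The operator is far from normal, however, and mixtures of product states with different eigenvalues can have constant fidelity. Too many successful probes would distinguish such mixtures better than is possible.

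### 4.1 Proof of Theorem 4.1

Each register has basis $|0\rangle,\dots,|d\rangle$. Group the registers into $d$ pairs, and let $\Phi=d^{-1/2}\sum_{a=1}^d|aa\rangle$. Let $T_b=|00\rangle\langle\Phi|$ and $P_b=T_b^\dagger T_b=|\Phi\rangle\langle\Phi|$ act on pair $b$. Let $N=\sum_bP_b$, and let $\Pi$ project onto the eigenspaces of $N$ with eigenvalue at most $L$. Define

$$J_0=\frac1d\sum_bT_b,\qquad J=J_0\Pi .$$

By Cauchy–Schwarz, $\|J_0v\|^2\le\frac1d\sum_b\|T_bv\|^2=\langle v,Nv\rangle/d$. Hence $\|J_0\|\le1$ and $\|J\|\le\sqrt{L/d}\le1$. Put

$$C=\sqrt{I-J^\dagger J},\qquad K_\pm=\frac{C\pm J}{\sqrt2},\qquad A=CJ+J^\dagger C .$$

Then $K_\pm^\dagger K_\pm=(I\pm A)/2$. These two operators form our measurement $M$, whose outcomes are $\pm1$. We have $\|A\|\le2\sqrt{L/d}$.

**Lemma 4.2.** The implementation with Kraus operators $K_\pm$ is $(12/d)$-gentle on product states. Moreover, for every product state $\rho$, the number $c=\operatorname{tr}\rho J_0$ satisfies $|\operatorname{tr}\rho A-2\operatorname{Re}c|\le12/d$.

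*Proof.* Purify each register separately to obtain $\psi$. For any two single-register states $\omega,\omega'$, Cauchy–Schwarz gives

$$\langle\Phi|\omega\otimes\omega'|\Phi\rangle=\frac1d\sum_{a,a'=1}^d\omega_{aa'}\,\omega'_{aa'}\le\frac1d .\tag{2}$$

Thus $\|T_b\psi\|^2\le1/d$. The numbers $c_b=\langle\psi,T_b\psi\rangle$ and their average $c$ therefore have modulus at most $d^{-1/2}$.

Since $\psi$ is a product over the pairs, the vectors $(T_b-c_b)\psi$ are mutually orthogonal. Each has squared norm at most $1/d$. Likewise, the vectors $(T_b^\dagger-\bar c_b)\psi$ are orthogonal to one another and to $\psi$, and each has norm at most $1$. It follows that

$$\|(J_0-c)\psi\|\le\frac1d,\qquad\|J^\dagger\psi\|^2\le\|J_0^\dagger\psi\|^2\le|c|^2+\frac1d\le\frac2d .$$

In the state $\psi$, the observable $N$ is a sum of $d$ independent Bernoulli variables, each with mean at most $1/d$. Hence

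$$\|(I-\Pi)\psi\|^2\le\binom d{L+1}d^{-(L+1)}\le\frac1{(L+1)!}\le2^{-L}\le\frac1{d^2},$$

and so $\|(J-c)\psi\|\le2/d$. Since $0\le1-\sqrt{1-x}\le x$ on $[0,1]$, we also obtain

$$\|(C-I)\psi\|\le\|J^\dagger J\psi\|\le|c|\,\|J^\dagger\psi\|+\frac2d\le\frac4d .$$

Consequently $\sqrt2K_\pm\psi$ lies within $6/d$ of $(1\pm c)\psi$. The sine of its angle with $\psi$ is at most $(6/d)/|1\pm c|\le12/d$. This sine is the trace distance between the two pure states, and discarding the reference cannot increase it.

Finally, $\operatorname{tr}\rho A=2\operatorname{Re}\langle C\psi,J\psi\rangle$, and

$$|\langle C\psi,J\psi\rangle-c|\le\|(C-I)\psi\|+\|(J-c)\psi\|\le6/d .\qquad\square$$

Next we define the hard inputs. Choose a uniform sign $s\in\{\pm1\}$. Independently for each pair, choose independent uniform phases $\theta_1,\dots,\theta_d$, let $v=d^{-1/2}\sum_{a=1}^de^{\mathrm i\theta_a}|a\rangle$, and put the pair in the state

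$$\chi=\tfrac12\,(|0\rangle+v)\otimes(|0\rangle+s\bar v).$$

The result is a random pure product state $\rho$.

**Lemma 4.3.** Every such state satisfies $s\operatorname{tr}\rho A\ge1/(3\sqrt d)$. Every procedure that receives one copy of $\rho$ and guesses $s$ errs with probability at least $1/16$.

*Proof.* We have $\langle00|\chi\rangle=1/2$ and $\langle\Phi|\chi\rangle=s/(2\sqrt d)$, so $c=s/(4\sqrt d)$. By Lemma 4.2 and $\sqrt d\ge72$,

$$s\operatorname{tr}\rho A\ge\frac1{2\sqrt d}-\frac{12}d\ge\frac1{3\sqrt d}.$$

For the second claim, let $\xi_s=\frac12(|00\rangle+sd^{-1/2}\Phi)$. With $a,a'$ ranging over $1,\dots,d$,

$$\chi=\xi_s+\frac1{2\sqrt d}\sum_a\left(e^{\mathrm i\theta_a}|a0\rangle+se^{-\mathrm i\theta_a}|0a\rangle\right)+\frac s{2d}\sum_{a\ne a'}e^{\mathrm i(\theta_a-\theta_{a'})}|aa'\rangle .$$

The characters of $\theta$ in this expansion are all distinct. Averaging over $\theta$ therefore gives a state $\omega_s=|\xi_s\rangle\langle\xi_s|+R$, where $R$ does not depend on $s$ and is supported orthogonally to $\xi_+$ and $\xi_-$. Hence

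$$F(\omega_+,\omega_-)=|\langle\xi_+,\xi_-\rangle|+\operatorname{tr}R=\frac{1-1/d}4+1-\frac{1+1/d}4=1-\frac1{2d}.$$

Given $s$, the procedure receives $\omega_s^{\otimes d}$. These two states have fidelity $(1-\frac1{2d})^d\ge\frac12$, so their trace distance is at most $\sqrt3/2$. The error probability is thus at least $\frac12(1-\frac{\sqrt3}2)>\frac1{16}$. $\square$

We now prove part 1. Run the $k_0$ measurements on the random state $\rho$, and guess $s$ to be the sign of the sum of the outcomes $y_1,\dots,y_{k_0}$. Under any implementation, the mean of $y_t$ given $\rho$ and the earlier outcomes is $\operatorname{tr}\rho_{t-1}A$. Therefore

$$\sum_ty_t=k_0\operatorname{tr}\rho A+U+Z,\qquad U=\sum_t\operatorname{tr}(\rho_{t-1}-\rho)A,$$

where $Z$ is a sum of martingale differences with $\mathbb EZ^2\le k_0$.

By Lemma 4.3, the guess can be wrong only if $|U|$ or $|Z|$ is at least $k_0/(6\sqrt d)$. For $Z$, Chebyshev's inequality bounds the probability of this by $36d/k_0=1/32$. The guess is wrong with probability at least $1/16$. So, with probability at least $1/32$,

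$$\frac{k_0}{6\sqrt d}\le|U|\le4\sqrt{L/d}\ \sum_{t=0}^{k_0-1}\|\rho_t-\rho\|_{\rm tr}.$$

This probability is an average over $\rho$, so some fixed $\rho$ attains it. This proves part 1.

For part 2, take a simulator with error $\delta$ and apply it $r=\lceil k_0/k\rceil$ times in succession. By the triangle inequality, the outcomes are within total variation distance $r\delta$ of $rk\ge k_0$ independent samples from $p_\rho$. On $k_0$ independent samples, the test above has $U=0$ and errs with probability at most $1/32$. Lemma 4.3 gives $r\delta+1/32\ge1/16$, as required. $\square$

## 5 Adaptive Composition of Typically Stable Measurements

We begin with the model. After seeing a history $z$ of outcomes, an analyst submits a measurement $M^z=(E^z_y)$. We take the analyst to be deterministic, since we can condition on its coins. The mechanism is given in Algorithm 1.

> **Algorithm 1: $k$-fold adaptive composition with hidden measurements**
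>
> **Input:** one copy of a state $\rho$, and an analyst.
>
> 1. Let $z$ be the empty history.
> 2. Repeat $k$ times:
>    - Receive $M^z$ from the analyst.
>    - Apply the square-root implementation of $M^z$ and discard the outcome.
>    - Apply it again, report the outcome $y$, and append $y$ to $z$.
> 3. Return $z$ and the system.

When the operators of $M^z$ commute with one another, the two applications together are just another implementation of $M^z$. This covers all two-outcome measurements and those of Section 6. The theorem below needs no commutativity.

Fix $\rho$, and let $q^z$ be the oracle's distribution for $M^z$. The *ideal interaction* answers $M^z$ with a sample from $q^z$ and leaves the state alone. It reaches a history $z$ with probability $Q(z)$, where $Q(\emptyset)=1$ and $Q(zy)=Q(z)q^z(y)$. When $q^z$ is the outcome distribution of $M^z$ on $\rho$, this is the same as using a fresh copy in every round.

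### 5.1 The composition theorem

**Theorem 5.1 (Adaptive Composition).** Let $\omega$ be the joint state of the history, the system and the reference after Algorithm 1 is run on $\psi$. Let

$$D=\sum_{|z|<k}Q(z)\,\eta(M^z,\rho,q^z)^2 .$$

Then $\Delta(\omega,\,Q\otimes\psi)\le2\sqrt D$.

In particular, suppose that every $M^z$ is $\eta$-typically stable with respect to a family containing $\rho$. Then this distance is at most $2\eta\sqrt k$. Moreover, with probability at least $1-\delta$ over the reported outcomes, the final state is within trace distance $2\eta\sqrt{k/\delta}$ of $\rho$.

By Lemma 3.2, the theorem applies to every measurement whose square-root implementation is gentle on product states. Observe that $D$ refers only to the original state and the ideal interaction. Nothing is assumed about how a measurement acts on a state that is already damaged.

The idea of the proof is to follow the part of the real state in which the hidden outcomes look like the oracle's. This part can lose overlap with the ideal state, and it can lose norm. Because each measurement is made twice, both losses are governed by the *same* positive operator. The total loss of norm telescopes, and it then bounds the loss of overlap.

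#### 5.1.1 Proof of Theorem 5.1

For each history $z$, define

$$B_z=\sum_y\sqrt{q^z(y)}\,\sqrt{E^z_y},\qquad G_z=I-B_z^2 .$$

Expanding the squares gives $\sum_y\big(\sqrt{E^z_y}-\sqrt{q^z(y)}\,I\big)^2=2(I-B_z)$. Hence $0\le B_z\le I$ and $0\le G_z\le2(I-B_z)$. In particular,

$$\langle\psi,G_z\psi\rangle\le\eta(M^z,\rho,q^z)^2.\tag{3}$$

Define vectors by $v_\emptyset=\psi$ and $v_{zy}=\sqrt{E^z_y}\,B_zv_z$, and put

$$a_t=\sum_{|z|=t}\sqrt{Q(z)}\,\operatorname{Re}\langle\psi,v_z\rangle,\qquad b_t=\sum_{|z|=t}\|v_z\|^2 .$$

Then $a_0=b_0=1$, and $a_t^2\le b_t$ by Cauchy–Schwarz.

**Lemma 5.2.** $F(\omega,Q\otimes\psi)\ge|a_k|$.

*Proof.* Let $w=(w_1,\dots,w_k)$ denote the hidden outcomes. Let $K_{z,w}$ be the ordered product of the $2k$ Kraus operators in the run $(z,w)$. The two states have purifications

$$\sum_{z,w}K_{z,w}\psi\otimes|z,z,w\rangle\qquad\text{and}\qquad\sum_{z,w}\Big(Q(z)\prod_{t=1}^kq^{z_{<t}}(w_t)\Big)^{1/2}\psi\otimes|z,z,w\rangle .$$

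The analyst's choices do not depend on $w$. So in the inner product of these vectors, summing over $w_t$ replaces the hidden Kraus operator of round $t$ by $B_{z_{<t}}$. The inner product is thus $\sum_{|z|=k}\sqrt{Q(z)}\langle\psi,v_z\rangle$, whose real part is $a_k$. Fidelity does not decrease under a partial trace. $\square$

**Lemma 5.3.** $(1-a_k)^2\le D\,(1-b_k)$.

*Proof.* For each $z$,

$$\sum_y\sqrt{q^z(y)}\,v_{zy}=B_z^2v_z,\qquad\sum_y\|v_{zy}\|^2=\langle v_z,B_z^2v_z\rangle .$$

Summing the differences $a_t-a_{t+1}$ and $b_t-b_{t+1}$ over $t<k$ gives

$$1-a_k=\sum_{|z|<k}\sqrt{Q(z)}\,\operatorname{Re}\langle\psi,G_zv_z\rangle,\qquad1-b_k=\sum_{|z|<k}\langle v_z,G_zv_z\rangle .$$

Apply Cauchy–Schwarz to the families of vectors $\sqrt{Q(z)}\,G_z^{1/2}\psi$ and $G_z^{1/2}v_z$, and use (3). $\square$

Since $a_k^2\le b_k\le1$, Lemma 5.3 gives $(1-a_k)^2\le D(1-a_k^2)$, and hence $1-a_k\le D(1+a_k)$. By Lemma 5.2,

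$$\Delta(\omega,Q\otimes\psi)^2\le1-a_k^2\le D(1+a_k)^2\le4D .$$

If every $M^z$ is $\eta$-typically stable, then $D\le k\eta^2$. For the last claim, let $\omega_z$ be the final state of the system and reference given $z$. The test $I-\psi$ never accepts the ideal state, so (1) gives

$$\mathbb E\,\|\omega_z-\psi\|_{\rm tr}^2\le\mathbb E\big[1-\langle\psi,\omega_z\psi\rangle\big]\le4D .$$

Markov's inequality completes the proof. $\square$

### 5.2 The hidden measurement cannot be dropped

**Theorem 5.4.** For every $\eta\in(0,1]$, there is an analyst whose measurements have two outcomes and are $\eta$-typically stable with respect to all product states of two registers, and for which the following holds. If each square-root implementation is applied only once, starting from $|00\rangle$, then after $k\le1/\eta$ rounds the state is at trace distance at least $\eta k/8$ from $|00\rangle$, with certainty.

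*Proof.* Let $\beta=\eta/2$, $\kappa=1-1/\sqrt2$ and $d\ge2/\beta^2$. Use registers of dimension $2d+1$, and let $\psi=|00\rangle$. Let $W$ be the real span of $d^{-1/2}\sum_{a=1}^d|aa\rangle$ and $d^{-1/2}\sum_{a=d+1}^{2d}|aa\rangle$, and let $P_W$ be the sum of the projectors onto these two vectors. By (2), $\operatorname{tr}\rho P_W\le2/d$ for every product state $\rho$.

For an orthonormal basis $g,u$ of $W$, put

$$h=\sin\beta\,\psi+\cos\beta\,g,\qquad X=|h\rangle\langle u|+|u\rangle\langle h| .$$

Let $M_g$ be the measurement with operators $(I\pm X)/2$. Here $X^2$ is the projector onto the span of $h$ and $u$, and

$$\sqrt{I\pm X}=I-\kappa X^2\pm X/\sqrt2 .$$

Also $X^2\le2\beta^2|\psi\rangle\langle\psi|+2P_W$. With the uniform distribution $q$ as oracle, every product state $\rho$ therefore satisfies

$$\eta(M_g,\rho,q)^2=2\kappa\operatorname{tr}\rho X^2\le2\kappa\,(2\beta^2+4/d)\le\eta^2 .$$

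The analyst can compute the current state from the outcomes. We show by induction that it has the form $f=\cos\theta\,\psi+\sin\theta\,g$ for a unit vector $g\in W$. Initially $\theta=0$ and $g$ is arbitrary. In state $f$, the analyst submits $M_g$. Since $\langle u,f\rangle=0$ and $\langle h,f\rangle=\sin(\theta+\beta)$, each outcome has probability $1/2$, and the new state is

$$f'=\sqrt{I\pm X}\,f=f-\sin(\theta+\beta)\big(\kappa h\mp u/\sqrt2\big).$$

This is again of the stated form, with an angle $\theta'$ given by

$$\cos\theta-\cos\theta'=\kappa\sin\beta\,\sin(\theta+\beta).\tag{4}$$

Suppose that $\theta+\beta\le1/2$. The right side of (4) is nonnegative and at most

$$4\kappa\sin(\beta/2)\sin(\theta+\beta/2)\le\cos\theta-\cos(\theta+\beta),$$

so $\theta\le\theta'\le\theta+\beta$. The left side of (4) is then at most $(\theta'-\theta)\sin(\theta+\beta)$, which gives $\theta'-\theta\ge\kappa\sin\beta$.

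After $k\le1/\eta$ rounds we thus have $\kappa k\sin\beta\le\theta\le k\beta\le1/2$. As $\sin x\ge0.95x$ on $[0,1/2]$, the trace distance $\sin\theta$ is at least $0.95^2\kappa k\beta\ge\eta k/8$. $\square$

### 5.3 Typical stability is necessary

By Theorem 5.1, the oracle of an $\eta$-typically stable measurement has a $k$-fold simulator with purified-distance error $2\eta\sqrt k$, for every $k$. The next theorem reverses this implication. Its proof is in the appendix.

**Theorem 5.5 (Converse).** Let $0<\alpha\le1/2$, and let $q_\rho$, for $\rho\in\mathcal P$, be distributions on $m$ outcomes. Suppose that for every $k$ there is a $k$-fold simulator for $q$ with purified-distance error at most $\alpha\sqrt k$. Then some measurement is $O(\alpha\sqrt m\log(1/\alpha))$-typically stable with respect to $\mathcal P$, with oracle $q$.

In particular, consider statistics with boundedly many outcomes, each of which composes with itself at the square-root rate. Up to a logarithmic factor, they also compose adaptively with one another at that rate.

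## 6 Applications to Concentrated Observables

Bassily and Freund calibrate noise to the concentration of a query. We do the same for a Hermitian observable $A$, and we need only a bound on its variance. For a width $\tau>0$, let $g(x)=\cos(\pi x/2\tau)$ if $|x|\le\tau$, and $g(x)=0$ otherwise. A continuous version of this window is used in [COPW26].

> **Algorithm 2: A typically stable measurement of an observable**
>
> **Input:** the system, an observable $A$, and a width $\tau$.
>
> 1. Perform the measurement with operators $E_y=g(y-A)^2$, for $y\in\tau\mathbb Z$.
> 2. Return the outcome $y$.

Only the finitely many $y$ within distance $\tau$ of the convex hull of the spectrum of $A$ are needed.

**Theorem 6.1 (Typical Stability of Algorithm 2).** Algorithm 2 is $(\pi\sigma/2\tau)$-typically stable with respect to the states $\rho$ with $\operatorname{Var}_\rho A\le\sigma^2$. Its oracle always returns a value at distance less than $\tau$ from $\operatorname{tr}\rho A$.

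*Proof.* Let $\gamma(x)=(g(y-x))_{y\in\tau\mathbb Z}$. Between consecutive grid points $y_0$ and $y_0+\tau$, the only nonzero coordinates of $\gamma(x)$ are the cosine and sine of $\pi(x-y_0)/2\tau$. So $\gamma$ is a continuous curve on the unit sphere with speed $\pi/2\tau$. In particular, $\sum_yE_y=I$.

Let $\mu=\operatorname{tr}\rho A$ and $q(y)=g(y-\mu)^2$. If $x$ is drawn from the spectral distribution of $A$ in the state $\rho$, then

$$\eta(M,\rho,q)^2=\mathbb E\,\|\gamma(x)-\gamma(\mu)\|^2\le\frac{\pi^2}{4\tau^2}\,\mathbb E(x-\mu)^2\le\frac{\pi^2\sigma^2}{4\tau^2}.\qquad\square$$

**Theorem 6.2 (Adaptive Estimation from One Copy).** Let $\rho$ be any state. Suppose that an analyst adaptively chooses observables $A_1,\dots,A_k$ with $\operatorname{Var}_\rho A_t\le\sigma^2$, and that Algorithm 1 answers them using the measurements of Algorithm 2. Then the answers satisfy

$$\Pr\Big[\max_t|y_t-\operatorname{tr}\rho A_t|\ge\tau\Big]\le\frac{\pi^2k\sigma^2}{\tau^2}.$$

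Conversely, no one-copy procedure guarantees error below $\sigma\sqrt k/2$ with probability $2/3$, even for commuting observables fixed in advance.

*Proof.* By Theorem 6.1, $D\le\pi^2k\sigma^2/4\tau^2$, and the displayed event never occurs in the ideal interaction. By Theorem 5.1 and (1), its probability is at most $4D$.

The lower bound is classical. Let $R=\sigma\sqrt k$, and choose $\mu$ uniformly from $\{R,2R,\dots,nR\}^k$. The state is the distribution of $x=\mu\pm Re_i$, with a uniform sign and a uniform index $i$. The observables are the $k$ coordinates of $x$, and each has variance $\sigma^2$.

There are at most $(n+2)^k$ values of $x$, and each possible pair $(\mu,x)$ has probability $1/(2kn^k)$. Any vector of answers has error below $R/2$ for at most one $\mu$. So the success probability is at most $(1+2/n)^k/(2k)$, which is less than $2/3$ for large $n$. $\square$

For example, in a state of $n$ spins with uniformly summable correlations, averages of bounded local terms have variance $O(1/n)$. One copy then answers $\Omega(\tau^2n)$ adaptively chosen such averages to within $\tau$. Adding up the damage would guarantee only $\Omega(\tau\sqrt n)$ of them.

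## Appendix A: Proof of Theorem 5.5

We first use the simulators to estimate $q_\rho$ in Hellinger distance, combining estimates at different scales in the manner of Lepski [Lep90]. We then turn the estimator into a typically stable measurement. For $\rho\in\mathcal P$, let $u=(\sqrt{q_\rho(y)})_y\in\mathbb R^m$.

**Lemma A.1.** There is a measurement whose outcome is a nonnegative unit vector $w\in\mathbb R^m$, such that $\mathbb E\|w-u\|^2=O(m\alpha^2\log^2(1/\alpha))$ for every $\rho\in\mathcal P$.

*Proof.* Let $T=\lceil\log_2(1/\alpha)\rceil$. For $j=0,1,\dots,T$ in turn, apply the $4^j$-fold simulator to the system. Let $u_j$ be the entrywise square root of the empirical distribution of its $4^j$ outcomes. By the triangle inequality, the joint state after stage $j$ is within purified distance $\alpha\sum_{i\le j}2^i\le\alpha2^{j+1}$ of the ideal state, in which all outcomes are independent samples from $q_\rho$.

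Put

$$\ell=m\ln(4^T+1)+2\ln(1/\alpha),\qquad r_j=2^{-j}\sqrt\ell,$$

and call stage $j$ *bad* if $\|u_j-u\|>r_j$.

For the empirical distribution $\hat q$ of $k$ independent samples from $q$, the method of types gives $\Pr[\mathrm{KL}(\hat q\|q)>x]\le(k+1)^me^{-kx}$ [CT06, Theorem 11.2.1]. Also $\|\sqrt{\hat q}-\sqrt q\|^2\le\mathrm{KL}(\hat q\|q)$. So in the ideal state, stage $j$ is bad with probability at most $\alpha^2$. By (1), its real probability of being bad is at most

$$(\alpha+\alpha2^{j+1})^2\le9\alpha^24^j .$$

Output $w=u_{j^*}$, where $j^*\le T$ is the largest index such that $\|u_i-u_{i-1}\|\le3r_i$ for all $1\le i\le j^*$. Two consecutive stages that are not bad pass this test, because $r_{i-1}+r_i=3r_i$.

If no stage is bad, then $j^*=T$ and $\|w-u\|^2\le r_T^2\le\ell\alpha^2$. If the first bad stage is $j\ge1$, then $j^*\ge j-1$ and

$$\|w-u\|\le r_{j-1}+\sum_{i\ge j}3r_i\le8r_j .$$

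This bound also holds when $j=0$, since $\ell\ge1$. Therefore

$$\mathbb E\|w-u\|^2\le\ell\alpha^2+\sum_{j=0}^T64r_j^2\cdot9\alpha^24^j=\ell\alpha^2\big(1+576(T+1)\big).$$

As $\ell=O(m\log(1/\alpha))$, the lemma follows. $\square$

**Lemma A.2.** Let $(N_w)$ be the measurement of Lemma A.1, and put $E_y=\sum_ww_y^2N_w$. Then $M=(E_y)$ is a measurement, and $\eta(M,\rho,q_\rho)^2\le\mathbb E\|w-u\|^2$.

*Proof.* Each $w$ is a unit vector, so $\sum_yE_y=I$. Let $R_y=\sum_ww_yN_w\ge0$. Then

$$E_y-R_y^2=\sum_w(w_yI-R_y)\,N_w\,(w_yI-R_y)\ge0 .$$

The square root is operator monotone, so $\sqrt{E_y}\ge R_y$. Hence

$$\eta(M,\rho,q_\rho)^2=2-2\sum_yu_y\operatorname{tr}\rho\sqrt{E_y}\le2-2\,\mathbb E\langle u,w\rangle=\mathbb E\|w-u\|^2 .\qquad\square$$

Lemmas A.1 and A.2 together prove Theorem 5.5.
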